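# Private Sketches When the Subset Is Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each member of a population publishes, once, a randomized description of $d$ private bits, and that an analyst later asks what fraction of them satisfy a conjunction of $k$ literals. The pseudorandom sketches of Mishra and Sandler answer with an error independent of $k$, but only if the attributes in the query were sketched together. We ask what can be done when these attributes are not known in advance and each attribute has a fixed privacy budget. Users may publish overlapping sketches, add correlated noise, or do anything else that respects the budget.

We determine the number of users needed, up to a constant factor in the exponent. For a constant budget, a constant error of at most $1/9$, and large $m=\min(k,d-k)$, it is $\exp(\Theta(m^{1/3}))$. Flipping bits independently is optimal in this sense for $k\le d/2$, and sketching random blocks of attributes is optimal for $k>d/2$. Within an explicit range of parameters we also find the dependence on the budget and the error, and for $k\le d/2$ we treat queries that count mismatches. Cube-root lower bounds were known for independent bit flips. Ours holds for every non-interactive scheme, and it rests on a new inequality for private channels at complex noise rates.

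## 1 Introduction

People who do not trust a data collector can randomize their own records before publishing them. They usually have to do so before anyone knows which questions will be asked.

Mishra and Sandler [10] describe two ways to prepare for conjunctive queries. The first is Warner's randomized response [16], which flips each bit independently. It supports every conjunction, but its error grows quickly with the number of literals. The second is to *sketch* a subset $B$ of the attributes. A sketch supports all $2^{|B|}$ conjunctions on exactly that subset, with an error that does not depend on $|B|$. Sketches can be combined, but the authors observe that the resulting linear system appears to be exponentially ill-conditioned.

There is a large design space between these two methods. A sketch of $B$ depends only on the attributes in $B$, so an attribute pays only for the sketches that contain it. With the protection per attribute that bit flipping offers, a user could sketch many large, overlapping subsets. Is there an arrangement of sketches, or any other way of spending the same budget, that supports arbitrary conjunctions with few users?

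Known lower bounds do not decide this. Those for bit flipping use the independence of the flips, and a private report need not be computable from flipped bits. For example, the parity of all the attributes can be published with constant noise, although flipped bits say almost nothing about it. Those for ordinary local privacy assume that the whole profile has a small privacy parameter, whereas ours may be $d$ times the budget.

**Our Contributions** Let $\varepsilon$ be the budget per attribute, and let $\sigma^2=e^\varepsilon/(e^\varepsilon-1)^2$ be the variance with which randomized response estimates one bit. Put $m=\min(k,d-k)$. We show that answering conjunctions of width $k$ with error $\alpha\le1/9$ takes

$$\exp\Big(\Theta\big((m\sigma^2)^{1/3}\ln^{2/3}(1/\alpha)\big)\Big)$$

users, provided that $\ln(1/\alpha)$ is at most both $m/\sigma^4$ and a small constant times $m\sigma^2$. For fixed $\varepsilon$ and $\alpha$, these conditions hold once $m$ is large.

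The main contribution is the lower bound, which holds for all non-interactive schemes. For $k\le d/2$ it says that no design improves on bit flipping by more than a constant factor in the exponent. For $k>d/2$ we match it by sketching random blocks. The cost then depends on the number of attributes that the query *omits*, which explains how the width-independent guarantee of [10] deteriorates as attributes are left out.

We prove three further results.

- For $k\le d/2$, estimating how many users violate exactly $l$, or at most $l$, of the literals obeys the same law. One replaces $\ln(1/\alpha)$ by $l+\ln(1/\alpha)$ in both the bound and the conditions.
- For conjunctions in the range above, allowing a sufficiently small leak probability $\delta$ changes the exponent only by capping it at $\Theta(\ln(1/\delta))$.
- For conjunctions of unrestricted width, error $1/9$ and large $d$, we find the exponent for every $\varepsilon\le1$. It changes form at $\varepsilon\approx d^{-1/4}$.

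**Related Work** Privacy per attribute appears in [9] and is a case of metric privacy [5]. Ghazi, Kumar, Manurangsi and Steinke [8] study marginals under it with a trusted curator, where polynomially many users suffice. Amorino and Gloter [1] study the local model when each component is randomized separately. Edmonds, Nikolov and Ullman [7] characterize the cost of linear queries under non-interactive local privacy of the whole profile.

The closest results concern *noisy population recovery*. De, O'Donnell and Servedio [6], and independently Polyanskiy, Suresh and Wu [12], determine the cost of estimating the frequency of a string from independently flipped copies. Their exponent is the one above, with $m$ replaced by the length of the string. Our upper bound for conjunctions with $k\le d/2$ is therefore theirs, as is the lower bound when the scheme is bit flipping. We pass from that one channel to all private channels.

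Several tools are borrowed. Turning a dual polynomial into hard distributions by a random subset and a random mask follows Sherstov's pattern matrix method [13]. Our two-point inequality and its iteration are in the style of complex hypercontractivity [17]. Our decoder works on a short arc of the unit circle, as do the analyses in [3, 6], and uses Carleman's formula [2]. For a single block we use local hashing [15].

## 2 Preliminaries

Each of $M$ users holds a *profile* $x\in\{-1,1\}^d$. A *scheme* draws a public random string independently of the data. Each user then publishes one report, computed from their profile, the public string and private coins. Different users may follow different rules. The analyst answers queries from the public string and the reports, with unlimited computing power.

For a given user, let $y$ be the pair consisting of the public string and the report, and let $Q(\cdot\mid x)$ be its law. We write as though $y$ ranged over a finite set. In general, sums become integrals and probabilities become densities.

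**Definition 1** *A scheme is $(\varepsilon,\delta)$-private per attribute if, for every user, every event $E$ and all profiles $x,x'$ that differ in one attribute,*
$$Q(E\mid x)\le e^\varepsilon Q(E\mid x')+\delta .$$
*When $\delta=0$ we call it $\varepsilon$-private per attribute.*

For example, take the sketches of [10] with bias $p$, and ignore the event that their algorithm fails. By Lemma 3.3 of that paper, a collection in which each attribute lies in at most $t$ sketched subsets satisfies the definition with $\varepsilon=4t\ln\frac{1-p}{p}$.

**Queries** A query of width $k$ names a set $B$ of $k$ attributes and values $v\in\{-1,1\}^B$. Attributes outside $B$ are *wildcards*. Let $j(x)$ be the number of attributes in $B$ on which $x$ and $v$ differ. For a fixed function $\varphi$, the answer is the average of $\varphi(j(x))$ over the users. Conjunctions have $\varphi(j)=[j=0]$. We also consider $[j=l]$ and $[j\le l]$.

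A scheme has *error* $\alpha$ if, for every database and each query, the expected absolute error of the estimate is at most $\alpha$. Let $M^*$ be the least number of users for which a private scheme with error $\alpha$ exists. Throughout, $\varepsilon>0$, $0<\alpha\le 1/9$, and

$$m=\min(k,d-k),\qquad \sigma^2=\frac1{4\sinh^2(\varepsilon/2)},\qquad \Lambda=l+\ln\frac1\alpha,\qquad Z=(m\sigma^2)^{1/3}\Lambda^{2/3},$$

where $l=0$ for conjunctions. All implied constants are absolute.

**Theorem 2.1 (Number of users)** *There is a constant $C$ such that the following holds whenever*
$$C\Lambda\le m\sigma^2\qquad\text{and}\qquad \Lambda\le m/\sigma^4. \tag{1}$$
*Under $\varepsilon$-privacy per attribute, conjunctions of width $k$ have $\ln M^*=\Theta(Z)$. The same holds for the queries $[j=l]$ and $[j\le l]$ if $k\le d/2$. The lower bound for these queries holds for every $k$.*

**Theorem 2.2 (Small probability of a leak)** *There is a constant $C$ such that, if (1) holds and $0<\delta\le(\alpha\min(\varepsilon,1)/m)^C$, then under $(\varepsilon,\delta)$-privacy per attribute, conjunctions of width $k$ have*
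$$\ln M^*=\Theta\big(\min\{Z,\ln(1/\delta)\}\big).$$

**Corollary 2.3 (All widths at once)** *Let $d$ be sufficiently large, $0<\varepsilon\le1$ and $\alpha=1/9$. Under $\varepsilon$-privacy per attribute, the family of all conjunctions has*
$$\ln M^*=\Theta\big(\min\{(d/\varepsilon^2)^{1/3},\sqrt d\}+\ln(1/\varepsilon)\big).$$

We take $C\ge1$, so (1) implies $\Lambda\le m$ and $\Lambda\le Z$. Sections 3–5 prove Theorem 2.1. The other two statements are proved in Appendices A and B.

## 3 Sketches

For $k\le d/2$, users flip each bit with probability $1/(1+e^\varepsilon)$. This section treats conjunctions with $k>d/2$, which have $m=d-k$ wildcards.

**Intuition** A sketch of a block is useless to a query that has a wildcard in that block. With somewhat more than $m$ random blocks, most blocks contain no wildcard. A user who satisfies the query matches it on every usable block. A user who does not is exposed, with constant probability, by each block that contains a mismatch. The analyst thus sees a noisy and partly erased string of length $O(m)$, however large $d$ is.

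Let $\lambda=\lceil4(m+\ln(1/\alpha))\rceil$ and $n=8\lambda$.

---

**Algorithm 1** THE BLOCK SKETCH

**Public randomness** (independent for each user): every attribute $a$ is assigned to a uniform block in $\{1,\dots,n\}$ and receives a uniform label $\gamma_a\in\mathbb F_2^2$, all independently.

1. For each block $i$, let $h_i(x)$ be the sum of $\gamma_a$ over the attributes $a$ in the block with $x_a=-1$.
2. Independently for each block, publish $h_i(x)$ with probability $e^\varepsilon/(e^\varepsilon+3)$, and each other element of $\mathbb F_2^2$ with probability $1/(e^\varepsilon+3)$.

---

**Lemma 3.1 (Privacy and accuracy of a block)** *Algorithm 1 is $\varepsilon$-private per attribute for every value of the public string. For any $\xi\in\mathbb F_2^2$, the report on block $i$ gives an unbiased estimate of $[h_i(x)\ne\xi]$ with variance at most $3\sigma^2$.*

*Proof.* Changing one attribute affects one block, and changes the probability of any report on that block by a factor of at most $e^\varepsilon$.

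Put $p=1/(e^\varepsilon+3)$, and let $c$ indicate that the report differs from $\xi$. Its mean is $3p$ if $h_i(x)=\xi$ and $1-p$ otherwise, so $(c-3p)/(1-4p)$ is unbiased. The variances in the two cases are $3e^\varepsilon/(e^\varepsilon-1)^2$ and $(e^\varepsilon+2)/(e^\varepsilon-1)^2$. ∎

## 4 Utility

Both schemes give the analyst independent noisy estimates of some bits. The next lemma recovers functions of their sum.

**Lemma 4.1 (Decoding)** *Let $b_1,\dots,b_n\in\{0,1\}$ have sum $j$. Let $\hat b_1,\dots,\hat b_n$ be independent, with $\mathbb E\hat b_i=b_i$ and variances at most $\eta^2$. Let $F(j)$ be $[j=l]$, or $[j\le l]$, or $z_0^{\,j}$ for a fixed $z_0\in[-3/5,0]$, with $l=0$ in the last case. There is a real function $X$ of the $\hat b_i$, not depending on the $b_i$, such that*
$$|\mathbb EX-F(j)|\le\alpha/9,\qquad \mathbb EX^2\le\exp\Big(O\big((n\eta^2)^{1/3}\Lambda^{2/3}+\Lambda\big)\Big).$$

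*Proof.* For $|z|=1$ put $Y(z)=\prod_i(1+(z-1)\hat b_i)$. By independence,
$$\mathbb EY(z)=z^j,\qquad \mathbb E|Y(z)|^2\le\exp(n\eta^2|z-1|^2).$$
We have $F(j)=\frac1{2\pi\mathrm i}\oint z^j\kappa(z)\,dz$ over the unit circle, where $\kappa(z)$ is respectively $z^{-l-1}$, $\sum_{t\le l}z^{-t-1}$ or $1/(z-z_0)$. Put $z_0=0$ in the first two cases. Then $\kappa$ has one pole, at $z_0$, of order $l+1$, and $|\kappa|\le3(l+1)$ on the circle.

We now concentrate the integral on the arc $I=\{e^{\mathrm i\theta}:|\theta|\le r\}$, where $0<r\le1$. Let
$$G(z)=\frac1{2r}\int_{-r}^r\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}\,d\theta .$$
Its real part is the harmonic function with boundary values $\pi/r$ on $I$ and $0$ elsewhere. The value $G(z_0)$ is real and at least $\frac{1-|z_0|}{1+|z_0|}\ge\frac14$. Hence $K_0=\exp(12(G-G(z_0)))$ satisfies $K_0(z_0)=1$ and $|K_0|\le e^{12\pi/r}$. Its boundary values off $I$ have modulus at most $e^{-3}<1/16$.

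Let $N=l+\lceil\ln(1/\alpha)\rceil+3$ and
$$U(t)=\sum_{i=N}^{2N-1}\binom{2N-1}{i}t^i(1-t)^{2N-1-i}.$$
The polynomial $1-U$ is divisible by $(1-t)^N$. Also $|U(t)|\le(1+2|t|)^{2N}$ for all $t$, and $|U(t)|\le(17/64)^N\le3^{-N}$ for $|t|\le1/16$. So $K=U(K_0)$ is analytic in the disc and bounded by $e^{80N/r}$, its boundary values off $I$ have modulus at most $3^{-N}$, and $K-1$ vanishes to order at least $N$ at $z_0$.

It follows that $z^j\kappa(K-1)$ is bounded and analytic in the disc, and therefore $F(j)=\frac1{2\pi\mathrm i}\oint z^j\kappa K\,dz$. Define
$$X=\operatorname{Re}\frac1{2\pi\mathrm i}\int_IY(z)\kappa(z)K(z)\,dz .$$
The bias comes from the rest of the circle and is at most $3(l+1)3^{-N}\le\alpha/9$. By Minkowski's inequality,
$$(\mathbb EX^2)^{1/2}\le3(l+1)\exp(80N/r+n\eta^2r^2/2).$$
Take $r=\min\{1,(N/(n\eta^2))^{1/3}\}$. ∎

Under bit flipping, each of the $k$ mismatch indicators has an unbiased estimate of variance $\sigma^2$, and Lemma 4.1 applies directly. For block sketches we must also undo the erasures. Let $q=\frac34e^{-1/8}$ and $z_0=1-1/q\approx-0.511$.

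---

**Algorithm 2** CONJUNCTIVE QUERY WITH $m$ WILDCARDS

For each user, independently:

1. Draw $T\sim\mathrm{Poisson}(\lambda)$. If $T<m$, set $X=0$ and skip steps 2–4.
2. Mark the blocks that contain wildcards. Mark $T-m$ further uniform blocks, with repetition allowed.
3. Set $\hat b_i=0$ on marked blocks. On each other block, let $\hat b_i$ be the estimate of $[h_i(x)\neq h_i(v)]$ from Lemma 3.1.
4. Compute $X$ from Lemma 4.1 with $F(j)=z_0^{\,j}$.

Report the average of the values $X$.

---

**Lemma 4.2 (Quality guarantee for Algorithm 2)** *For each user, $\mathbb EX$ is within $2\alpha/9$ of the indicator that the user satisfies the conjunction. If $\Lambda\le m$, then $\mathbb EX^2\le\exp(O(Z+\Lambda))$.*

*Proof.* For the analysis, when $T<m$ mark the blocks of the first $T$ wildcards. The marks are then a Poisson number of uniform throws. Each block is therefore unmarked with probability $e^{-1/8}$, independently of the other blocks and of the positions and labels of the attributes in $B$.

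Condition on the positions of the attributes in $B$, and let $o$ be the number of blocks that contain a mismatch. Thus $o=0$ exactly when the user satisfies the query. Let $b_i=1$ if block $i$ is unmarked and the labels of its mismatched attributes have nonzero sum, and let $b_i=0$ otherwise. Then $j=\sum b_i$ is binomial with parameters $o$ and $q$, so
$$\mathbb Ez_0^{\,j}=(1-q+qz_0)^o=[o=0].$$

When $T\ge m$, the $\hat b_i$ are independent unbiased estimates of these $b_i$, conditionally on everything except the user's private coins. Since $|z_0^{\,j}|\le1$, the total bias is at most $\alpha/9+\Pr[T<m]$. Moreover,
$$\Pr[T<m]\le2^m\,\mathbb E2^{-T}=2^me^{-\lambda/2}\le\alpha^2\le\alpha/9.$$
The second moment follows from Lemma 4.1 with $n\eta^2=24\lambda\sigma^2=O(m\sigma^2)$. ∎

In both schemes the values $X$ of different users are independent. Their average has expected error at most $2\alpha/9+(\max\mathbb EX^2/M)^{1/2}$. This proves the upper bounds in Theorem 2.1.

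## 5 Limits of any sketch

**Intuition** Take a fixed profile, flip each attribute with probability $\tau$, and let the user publish a report on the result. The law of the report is a polynomial in $\tau$. If it stays small at complex $\tau$, then it is close to a polynomial of low degree, and the analyst can learn only the low moments of the number of mismatches.

This can fail for a private channel. The noisy parity of $m$ attributes has a term $(1-2\tau)^m$, which is as large as $e^{\Omega(m|\tau|)}$. We show that if a random half of the attributes are replaced by uniform bits, then on average *every* private channel grows only like $e^{O(m|\tau|^2/\sigma^2)}$. The randomized attributes will be wildcards of the query.

Below, $x_i$ is uniform in $\{-1,1\}$, and $w_i$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. All of these are independent. We write $\rho=1-2\tau$.

**Lemma 5.1 (One attribute)** *Let $a,b,\tau\in\mathbb C$ with $|\tau|\le1/8$, and let $\beta$ be real with $|\beta|\le\tanh(\varepsilon/2)$. Then*
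$$\mathbb E\frac{|a+b\rho w_1|^2}{1+\beta w_1}\le\Big(1+\frac{5|\tau|^2}{2\sigma^2}\Big)\,\mathbb E\frac{|a+bx_1|^2}{1+\beta x_1}.$$

*Proof.* Expanding gives, for every $c\in\mathbb C$,
$$\mathbb E\frac{|a+cx_1|^2}{1+\beta x_1}=|a|^2+\frac{|c-\beta a|^2}{1-\beta^2}. \tag{2}$$
The left side of the lemma therefore equals $|a|^2+\frac{|\rho b-\beta a|^2}{2(1-\beta^2)}$. Write $\rho b-\beta a=\rho(b-\beta a)-2\tau\beta a$. Using $|A+A'|^2\le\frac54|A|^2+5|A'|^2$ and $|\rho|\le\frac54$, we get
$$|\rho b-\beta a|^2\le2|b-\beta a|^2+20|\tau|^2\beta^2|a|^2 .$$
Since $\beta^2/(1-\beta^2)\le\sinh^2(\varepsilon/2)=1/(4\sigma^2)$, the left side of the lemma is at most
$$\Big(1+\frac{5|\tau|^2}{2\sigma^2}\Big)|a|^2+\frac{|b-\beta a|^2}{1-\beta^2}.$$
Compare this with (2) for $c=b$. ∎

For a channel $Q$ on $\{-1,1\}^m$, let $f_y$ be the multilinear extension of $x\mapsto Q(y\mid x)$. For $z\in[-1,1]^m$, the vector $f(z)=(f_y(z))_y$ is the law of the output when the attributes are independent with means $z_i$. We write $\|\cdot\|$ for the $\ell_1$ norm over $y$.

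**Lemma 5.2 (Complex noise rates)** *If $Q$ is $\varepsilon$-private per attribute and $|\tau|\le1/8$, then*
$$\mathbb E_w\|f(\rho w)\|\le\exp\Big(\frac{5m|\tau|^2}{4\sigma^2}\Big).$$

*Proof.* Discard outputs of probability zero. For $0\le i\le m$ define
$$\Phi_i=\mathbb E\sum_y\frac{|f_y(\rho w_1,\dots,\rho w_i,x_{i+1},\dots,x_m)|^2}{f_y(w_1,\dots,w_i,x_{i+1},\dots,x_m)} .$$
Then $\Phi_0=1$. To compare $\Phi_i$ with $\Phi_{i-1}$, fix $y$ and all coordinates except the $i$th. As a function of its $i$th argument $t$, the expression inside the modulus is $a+bt$, and the denominator is $g(1+\beta t)$ with $g>0$.

The values of the denominator at $t=\pm1$ are the same convex combination of output probabilities at neighboring profiles. Their ratio thus lies in $[e^{-\varepsilon},e^\varepsilon]$, which means that $|\beta|\le\tanh(\varepsilon/2)$. Lemma 5.1 gives $\Phi_i\le(1+5|\tau|^2/(2\sigma^2))\Phi_{i-1}$.

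Finally, $\sum_yf_y(w)=1$, so Cauchy–Schwarz gives $\mathbb E\|f(\rho w)\|\le\Phi_m^{1/2}$. ∎

The denominators in this proof keep the real noise rate $0$. This allows us to invoke privacy at every step, even after the numerators have become complex.

**Theorem 5.3 (From polynomial degree to users)** *Let $\varphi:\{0,\dots,k\}\to[0,1]$, and let $J,D$ be positive integers with*
$$J\le m/64,\qquad D\ge120J^2/(m\sigma^2).$$
*Suppose that no polynomial of degree less than $D$ is within $3\alpha$ of $\varphi$ on $\{0,\dots,J\}$. Then every scheme that is $\varepsilon$-private per attribute and answers the width-$k$ queries for $\varphi$ with error $\alpha$ has $M\ge2^D/6-\alpha^{-2}$.*

*Proof.* Running independent copies of a scheme on disjoint groups of users and averaging does not increase its error. By adding fewer than $\alpha^{-2}$ users we may therefore assume $M\ge\alpha^{-2}$. It then suffices to prove $M\ge2^D/6$.

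*The hard distributions.* By linear programming duality there is a real function $\psi$ on $\{0,\dots,J\}$ that is orthogonal to all polynomials of degree less than $D$ and satisfies
$$\sum_j|\psi(j)|=1,\qquad\sum_j\psi(j)\varphi(j)>3\alpha .$$
In particular $\sum_j\psi(j)=0$, so $2\psi_+$ and $2\psi_-$ are probability distributions.

Fix the last $d-m$ attributes to $1$, and regard each user's rule as a channel on the first $m$. Given $w\in\{0,\pm1\}^m$, let $S$ be its support and $s=|S|$. The query for $w$ asks for the values $w_i$ on $S$, and for the value $1$ on $k-s$ of the fixed attributes. This is possible because $s\le m\le k\le d-m$.

Let $\nu_j$ be the law of a profile that agrees with $w$ on $S$ except on a uniform $j$-subset, and is uniform on the other $m-s$ free attributes. Such a profile has exactly $j$ mismatches. Call $w$ *good* if $s\ge m/2$, an event of probability at least $1/2$. For good $w$ put $\mu_\pm=\sum_j2\psi_\pm(j)\nu_j$.

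*One report.* Fix a user, and let $P_j$ be the law of $y$ under $\nu_j$. The total variation distance between the laws of $y$ under $\mu_+$ and $\mu_-$ is $\|\sum_j\psi(j)P_j\|$. Define vectors $g_t$, depending on $w$, by
$$f((1-2\tau)w)=\sum_{j=0}^s\binom sj\tau^j(1-\tau)^{s-j}P_j=\sum_{t=0}^s\tau^tg_t ,$$
and put $g_t=0$ for $t>s$. A binomial variable $j$ with parameters $s,\tau$ has $\mathbb E\binom jt=\binom st\tau^t$. The polynomials $\tau^j(1-\tau)^{s-j}$ are linearly independent, so
$$P_j=\sum_{t=0}^s\frac{\binom jt}{\binom st}\,g_t. \tag{3}$$

Put $R=8J/m\le1/8$. Cauchy's formula on $|\tau|=R$ and Lemma 5.2 give
$$\mathbb E_w\|g_t\|\le R^{-t}\exp\big(80J^2/(m\sigma^2)\big)\le R^{-t}2^D .$$
Summing (3) against $\psi$ removes every term with $t<D$. For good $w$ and $j\le J$ we have $\binom jt/\binom st\le(J/s)^t\le(R/4)^t$. Hence
$$\mathbb E_w\Big[\mathbf 1_{w\text{ good}}\,\Big\|\sum_j\psi(j)P_j\Big\|\Big]\le\sum_{t\ge D}4^{-t}2^D=\tfrac43\,2^{-D}. \tag{4}$$

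*All reports.* Draw the $M$ profiles independently from $\mu_+$, or independently from $\mu_-$. Given the public string, the reports are independent. The total variation distance $\Delta$ between the analyst's two views is therefore at most the sum of the distances for single users. By (4), some good $w$ has $\Delta\le3M2^{-D}$.

Let $r_\pm$ be the mean of $\varphi(j(x))$ under $\mu_\pm$ for this $w$. Then $r_+-r_->6\alpha$. The analyst's estimate $\hat r$ satisfies $\mathbb E_\pm|\hat r-r_\pm|\le\alpha+1/(2\sqrt M)\le3\alpha/2$. Thus
$$3\alpha\ge\mathbb E_+|\hat r-r_+|+\mathbb E_-|\hat r-r_-|\ge6\alpha(1-\Delta).$$
So $\Delta\ge1/2$, and $M\ge2^D/6$. ∎

It remains to supply the degree. Let $\deg_\gamma$ denote the least degree of a polynomial that approximates a given function uniformly within $\gamma$. Paturi [11] proved that a symmetric Boolean function of $J$ bits that changes value between weights $l$ and $l+1$, where $l<J/2$, has $\deg_{1/3}=\Omega(\sqrt{J(l+1)})$. Every nonconstant symmetric Boolean function has $\deg_\gamma=\Omega(\sqrt{J\ln(1/\gamma)})$ for $2^{-J}\le\gamma\le1/3$ [4, 18]. Together these give a constant $c_0>0$ such that, for $\varphi(j)=[j=l]$ or $[j\le l]$ on $\{0,\dots,J\}$,
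$$\deg_{3\alpha}\varphi\ge c_0\sqrt{J\Lambda}\qquad\text{whenever }J\ge3\Lambda. \tag{5}$$

**Lemma 5.4 (Choice of parameters)** *There are constants $C_1\ge10$ and $c_1>0$ with the following property. If $\Lambda\le m/\sigma^4$ and $D$ is an integer in $[C_1\Lambda,c_1Z]$, then some $J$ satisfies the hypotheses of Theorem 5.3 for $[j=l]$ and $[j\le l]$, even with $720$ in place of $120$.*

*Proof.* Take $J=\lceil D^2/(c_0^2\Lambda)\rceil$. For large $C_1$ we have $3\Lambda\le J\le2D^2/(c_0^2\Lambda)$, and (5) gives $\deg_{3\alpha}\varphi\ge D$. Also
$$J\le\frac{2c_1^2}{c_0^2}(m^2\sigma^4\Lambda)^{1/3}\le\frac{2c_1^2}{c_0^2}\,m,\qquad \frac{J^2}{m\sigma^2}\le\frac{4D^4}{c_0^4Z^3}\le\frac{4c_1^3}{c_0^4}\,D .$$
Choose $c_1$ small enough. ∎

*Proof of the lower bound in Theorem 2.1.* By (1), $Z\ge C^{1/3}\Lambda$. For large $C$ we may therefore take $D=\lfloor c_1Z\rfloor$ in Lemma 5.4. Since $D\ge20$ and $\alpha^{-2}\le e^{D/5}$, Theorem 5.3 gives $M\ge2^{D/2}$. ∎

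## 6 Conclusions and open problems

In the range (1), the cost of an unforeseen conjunction is governed by the smaller of two numbers: the attributes that it uses and the attributes that it omits. Polynomially many users suffice only when the budget is very large. For constant error at most $1/9$ and $k=\lfloor d/2\rfloor$, our bounds show that they suffice exactly when $\sigma^2=O(\ln^3d/d)$, that is, when $\varepsilon\ge\ln d-3\ln\ln d-O(1)$. At that budget randomized response flips only $O(\ln^3d)$ of the $d$ bits in expectation.

Several questions remain. We have not determined the constant in the exponent, and correlated noise may improve it. For $l>0$ and $k>d/2$ we have only the lower bound. Outside the range (1), our only matching bounds are those of Corollary 2.3. Finally, the lower bound assumes that users publish without seeing one another's reports. Interaction could be used to locate the hidden vector $w$, and we do not know the optimal number of users in that model.

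## A Small probability of a leak

**Lemma A.1** *In Theorem 5.3, suppose that $D\ge720J^2/(m\sigma^2)$ and that the scheme is only $(\varepsilon,\delta)$-private per attribute, with $\delta\le\min(\varepsilon,1)16^{-D}/(4m^2)$. Then $M\ge2^D/12-\alpha^{-2}$.*

*Proof.* It suffices to prove (4) with its right side doubled. We run the argument of Lemma 5.2, remove the outputs on which privacy fails at each step, and bound the removed parts separately.

Put $\varepsilon'=\varepsilon+\min(\varepsilon,1)$ and $\delta'=4\delta/\min(\varepsilon,1)$. The variance $\sigma'^2$ corresponding to $\varepsilon'$ is at least $\sigma^2/6$. Suppose that $P,P'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions, and let $E=\{y:P(y)>e^{\varepsilon'}P'(y)\}$. Then $P(E)\le e^{\varepsilon-\varepsilon'}P(E)+\delta$, so $P'(E)\le P(E)\le\delta'/2$. Consequently, the outputs on which $P$ and $P'$ differ by a factor greater than $e^{\varepsilon'}$ have probability at most $\delta'$ under either law.

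*Removing bad outputs.* Let $A_i$ be the operator that interpolates a function affinely in coordinate $i$ and evaluates it at $(1-2\tau)w_i$. Thus $f((1-2\tau)w)=A_m\cdots A_1f$. Let $\chi_i$ indicate that the two values $f_y(w_{<i},\pm1,x_{>i})$ are within a factor $e^{\varepsilon'}$ of each other. It depends on neither $\tau$ nor the $i$th coordinate. Define
$$F_0=f,\qquad F_i=A_i(\chi_iF_{i-1}),\qquad W_i=(1-\chi_i)F_{i-1}.$$
Then
$$f((1-2\tau)w)=F_m+\sum_{i=1}^mA_m\cdots A_iW_i. \tag{6}$$
By induction, $F_i$ vanishes wherever $f_y(w_{\le i},x_{>i})$ does, and we read $0/0$ as $0$. Lemma 5.1 applies with $\varepsilon'$ wherever $\chi_i=1$, and $F_i$ is zero elsewhere. So for $|\tau|=R=8J/m$,
$$\mathbb E\sum_y\frac{|F_i|^2}{f_y(w_{\le i},x_{>i})}\le\exp\big(960J^2/(m\sigma^2)\big)\le4^D .$$
The two laws $f(w_{<i},\pm1,x_{>i})$ satisfy the $(\varepsilon,\delta)$ inequality, by convexity. Cauchy–Schwarz now gives
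$$\mathbb E\|F_m\|\le2^D,\qquad\mathbb E\|W_i\|\le2^D\sqrt{\delta'} .$$

*Summing against $\psi$.* On polynomials in $\tau$ of degree at most $s$, define linear maps by $\Psi_j(\tau^t)=\binom jt/\binom st$, and put $\Psi=\sum_j\psi(j)\Psi_j$. By (3), $\Psi$ sends the left side of (6) to $\sum_j\psi(j)P_j$. The operator $A_i$ raises the degree only when $w_i\neq0$, so every term of (6) has degree at most $s$. The argument for (4) bounds the contribution of $F_m$ by $\frac432^{-D}$.

Write $W_i=\sum_t\tau^tW_{i,t}$. Cauchy's formula gives $\mathbb E\|W_{i,t}\|\le R^{-t}2^D\sqrt{\delta'}$. Let $S'=S\cap\{i,\dots,m\}$. Only terms with $t\le s-|S'|$ occur, and
$$\tau^tA_m\cdots A_iW_{i,t}=\sum_{V\subseteq S'}\tau^{t+|V|}(1-\tau)^{|S'|-|V|}\;\overline W_{i,t}(w^V).$$
Here $w^V$ is $w$ with the signs on $V$ reversed, and the bar averages over uniform values of the coordinates in $\{i,\dots,m\}\setminus S'$.

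For $a+b\le s$, inclusion–exclusion shows that $\Psi_j(\tau^a(1-\tau)^b)$ is the probability that a uniform $j$-subset of an $s$-set contains $a$ specified elements and avoids $b$ others. Applying $\Psi_j$ to the last display therefore gives nonnegative weights that depend on $w$ only through $S$. Their sum is $\Psi_j(\tau^t)$, which is at most $(R/4)^t$ for good $w$. Given $S$, reversing the signs on $V$ preserves the law of $w$. Hence
$$\mathbb E\big[\mathbf 1_{w\text{ good}}\,\|\Psi(\tau^tA_m\cdots A_iW_{i,t})\|\big]\le(R/4)^t\,\mathbb E\|W_{i,t}\|\le4^{-t}2^D\sqrt{\delta'} .$$
Summing over $t$ and $i$ gives at most $\frac43m2^D\sqrt{\delta'}\le\frac432^{-D}$, as required. ∎

*Proof of Theorem 2.2.* Take $D=\lfloor\min\{c_1Z,\frac18\ln(1/\delta)\}\rfloor$. For large $C$ we have $D\ge C_1\Lambda$ and $\sqrt\delta\le\min(\varepsilon,1)/(4m^2)$. Also $16^D\le\delta^{-1/2}$. Lemmas 5.4 and A.1 then give $M\ge2^{D/2}$.

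For the upper bound, either use Theorem 2.1, or let each user publish their whole profile with probability $\delta$ and nothing otherwise. The second scheme is $(0,\delta)$-private and has error $\alpha$ with $\lceil1/(\delta\alpha^2)\rceil$ users. ∎

## B Proof of Corollary 2.3

For the lower bound take $k=\lfloor d/2\rfloor$. When $\varepsilon\le1$ we have $\sigma^2=\Theta(\varepsilon^{-2})$. For large $d$, condition (1) therefore holds for $\varepsilon_0\le\varepsilon\le1$, where $\varepsilon_0=\Theta(d^{-1/4})$. In this range Theorem 2.1 gives $\ln M^*=\Omega((d/\varepsilon^2)^{1/3})$. A smaller budget cannot reduce $M^*$, so $\ln M^*=\Omega(\sqrt d)$ for $\varepsilon\le\varepsilon_0$.

Reversing one attribute of every user moves the analyst's view by at most $2\varepsilon M$ in total variation, and it can change an answer from $0$ to $1$. Hence we also have $M^*=\Omega(1/\varepsilon)$.

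Bit flipping and Lemma 4.1 give $\ln M^*=O((d/\varepsilon^2)^{1/3})$ for all widths at once. For the other upper bound we use Chebyshev polynomials, as in [14]. There is a polynomial $P(z)=\sum_{t\le D}p_tz^t$ with $D=O(\sqrt d)$, $P(0)=1$, $|P|\le1/20$ on $[1/d,1]$, and $\sum_t|p_t|=e^{O(D)}$.

For each user, publicly draw $D$ attributes uniformly with replacement. The statistic
$$\sum_{t\le D}p_t\,[\text{the first $t$ attributes drawn all lie in $B$ and are mismatches}]$$
has mean $P(j(x)/d)$, which is within $1/20$ of $[j(x)=0]$. It is a function of the $D$ sampled bits and is bounded by $e^{O(D)}$. The user publishes these bits by $2^D$-ary randomized response with parameter $\varepsilon$. This gives an unbiased estimate of the statistic with second moment $e^{O(D)}/\varepsilon^2$, so $e^{O(\sqrt d)}/\varepsilon^2$ users suffice. The smaller of the two upper bounds matches the lower bound. ∎

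The last scheme protects the whole profile at level $\varepsilon$. So for $\varepsilon=O(d^{-1/4})$, accounting for privacy attribute by attribute improves the exponent by at most a constant factor.
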